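\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Sch}{\mathbb S}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ac}{\mathcal A}
\newcommand{\wh}{\widehat w}
\newcommand{\Ext}{{\textstyle\bigwedge}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Var}{Var}

\title{Unbiased estimators from fast oblivious sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

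\begin{document}
\maketitle

\begin{abstract}
A least squares problem with $n$ rows can be compressed by a random $k\times n$ matrix chosen independently of the data. If this matrix is Gaussian, then the solution of the compressed problem is an unbiased estimator of the optimum, but the compression costs as much as solving the original problem. The standard fast replacements are biased. In this paper we show that speed and exact unbiasedness are compatible. We construct a random matrix $S$ that can be applied to a vector in $n\polylog k$ operations and that gives an unbiased estimator on every problem with $d\le k-2$ features. Its expected loss is exactly $1+\frac{d}{k-d-1}$ times the optimum.

This is one case of a general identity. For every fixed vector $x$, the image $Sx$ is exactly Gaussian, and every spectral function of a sketched matrix has exactly its Gaussian expectation. We thus obtain, in nearly-linear time, sketches with no inversion bias, low-rank approximation with two extra samples, and Johnson--Lindenstrauss and restricted isometry maps with the optimal number of rows in all regimes. The proof shows that these quantities involve only a thin family of representations of the rotation group, and that a short random circuit mixes very quickly in that family. One rescaling of the distribution of the circuit then removes the remaining bias for all datasets at once.
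\end{abstract}

\section{Introduction}

We study least squares regression with a matrix $X\in\R^{n\times d}$ of rank $d$ and an arbitrary response vector $y\in\R^n$. The target is
\[
w^*=X^\dagger y,\qquad\text{the minimizer of}\quad L(w)=\|Xw-y\|^2 .
\]
A \emph{sketch} is a random $k\times n$ matrix $S$, and it defines the estimator $\wh=(SX)^\dagger Sy$. The sketch is \emph{oblivious} if its distribution does not depend on the data. We would like an oblivious sketch to have three properties.
\begin{enumerate}
\item No bias: $\E[\wh]=w^*$ for all $X$ and $y$.
\item Small expected loss: $\E[L(\wh)]\le(1+\epsilon)L(w^*)$ with $k$ close to $d+d/\epsilon$.
\item Speed: $S$ can be applied to a vector in time nearly linear in $n$.
\end{enumerate}

A Gaussian matrix $G$ has the first two properties, because rotation invariance makes $GX$ independent of the sketched residual $G(y-Xw^*)$. However, computing $GX$ is no cheaper than computing $X^\top X$. Fast sketches built from signs, hashing and Hadamard transforms lack this invariance. The effect is visible already in one dimension. Let
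\[
X=\begin{bmatrix}2\\1\end{bmatrix},\qquad y=\begin{bmatrix}0\\1\end{bmatrix},\qquad S=\begin{bmatrix}\pm1&\pm1\end{bmatrix}.
\]
Then $w^*=\frac15$, while $\wh$ is $\frac13$ or $-1$ with equal probability, so $\E[\wh]=-\frac13$.

\citet{DWH} showed how to remove the bias of row sampling exactly. They rescale the distribution of the sample by the squared volume that it spans, and obtain an unbiased estimator from $O(d\log d+d/\epsilon)$ rows in time $O(nd\log n+d^4\log d+d^3/\epsilon)$. Their rescaling is tailored to $X$. This raises the question of whether a single rescaling of a fast sketch can remove the bias on every dataset. A count of parameters seems to say no: a fast sketch is described by about $n$ numbers, while the column span of $X$ ranges over a manifold of dimension $d(n-d)$. We show that the answer is yes.

\subsection{Our contributions}

\paragraph{Contribution 1: {\it A fast oblivious sketch with no bias}}
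We construct an oblivious sketch, every realization of which can be applied to a vector in $n\polylog k$ operations, such that for all $d\le k-2$ and all $X,y$,
\[
\E[\wh]=w^*\qquad\text{and}\qquad \E[L(\wh)]=\Big(1+\frac d{k-d-1}\Big)L(w^*)
\]
(Theorems \ref{t:main} and \ref{t:unbiased}). All three properties above therefore hold with $k=d+1+\lceil d/\epsilon\rceil$.

\paragraph{Contribution 2: {\it Exact Gaussian identities}}
For the same sketch, $Sx$ has the distribution of $Gx$ for every fixed $x$. Moreover,
\[
\E\big[S^\top f(SAS^\top)S\big]=\E\big[G^\top f(GAG^\top)G\big]
\]
for every symmetric matrix $A$ and every bounded Borel function $f$ (Theorem \ref{t:transfer}). There is no condition on the rank or the spectrum of $A$. Joint moments of any fixed order can be matched as well. The parameter count is misleading because these quantities are generated by products of a bounded number of minors and permanents of $S$. Such products involve only Young diagrams with a bounded number of long rows and long columns, which we call \emph{thin}.

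\paragraph{Contribution 3: {\it Mixing in all thin representations}}
We give a random rotation $Q$ of $\R^N$, made of $\polylog N$ Hadamard transforms and layers of plane rotations, such that
\[
\|\E[\rho(Q)]\|\le(\dim\rho)^{-1/\polylog N}
\]
for every thin irreducible representation $\rho$ (Theorem \ref{t:mixing}). This is far stronger than a spectral gap, since $\dim\rho$ can be exponential in $N$ and is unbounded. It makes the error summable over all thin representations after $\polylog N$ repetitions.

\paragraph{Contribution 4: {\it One rescaling for all datasets}}
We cancel the remaining error by multiplying the distribution of the rotation by a density close to one (Theorem \ref{t:rescale}). The support does not change, so the running time of the sketch is a worst-case bound. The rescaled distribution can be sampled exactly in nearly-linear expected time (Theorem \ref{t:sampler}).

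\medskip
The result has three limitations. First, the power of the logarithm given by our proof is large (we state it as $46$), so the construction is not yet practical. Second, the circuit uses a fixed list of signs and index pairs, called a template. A random template is good with high probability, and a good one works for all data, but we cannot certify it efficiently. Third, like other oblivious sketches and unlike volume sampling, our estimator reads all of the responses.

\subsection{Applications of our results}

\subsubsection{Model averaging}
The average of $T$ independent copies of $\wh$ has expected loss exactly $\big(1+\frac d{T(k-d-1)}\big)L(w^*)$. It converges to the optimum even if each machine keeps only $d+2$ rows. The sketch can be fixed before the data arrive and maintained under additive updates. We also get an unbiased estimator of $(X^\top X)^{-1}$, which is what one needs in order to average sketched Newton steps.

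\subsubsection{Low-rank approximation}
The randomized singular value decomposition projects the rows of $X$ onto the row span of $SX$. For a Gaussian sketch, \citet{HMT} bound its expected error relative to the best rank $s$ approximation as soon as $k\ge s+2$. Their bound for fast sketches needs $k$ of order at least $s\log s$. With our sketch the expected squared Frobenius error equals the Gaussian one on every input (Corollary \ref{c:apps}).

\subsubsection{Dimensionality reduction}
Since $Sx$ is exactly Gaussian, every Gaussian tail bound for it is retained, however small the probability. So $O(\epsilon^{-2}\log M)$ rows preserve the distances among $M$ points, and $O(\epsilon^{-2}s\log(en/s))$ rows give the restricted isometry property of order $s$. The time per vector is nearly linear for all $M$ and $s$.

\subsection{Related work}
The mean and variance of Gaussian sketched least squares are given by \citet{AAR} and \citet{BP}, and \citet{EW} give a sharp analysis of rotation-invariant sketches. To our knowledge, no oblivious sketch with nearly-linear multiplication time was known to be unbiased. For fast sketches, a line of work makes the bias small rather than zero \citep{DLDM,GTD,NGDL}. \citet{D23} couples a sparse data-dependent sketch with a sub-gaussian design. Agreement between structured and rotation-invariant matrices in high-dimensional limits is shown by \citet{AF} and \citet{DL}. \citet{CDDR} give sparse subspace embeddings with $(1+c)d$ rows for any constant $c>0$. Our identities are exact at every size, including $k=d+2$.

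Fast Johnson--Lindenstrauss transforms were introduced by \citet{AC}. At constant distortion, the constructions of \citet{AR} and \citet{JPSSS} combine the optimal number of rows with nearly-linear time per vector when $k$ is at most about $\sqrt n$. \citet{PS} show that $O(N\log N)$ random plane rotations bring a vector close to uniform in total variation, which does not control very small probabilities.

We use several ideas from elsewhere. Removing bias by rescaling a distribution, and realizing the rescaling by rejection, follows \citet{DWH}. Writing resolvents through symmetric and exterior powers is the algebra behind the supersymmetry method \citep{Efetov}, and thin diagrams are the hook diagrams of \citet{BR}. Measuring a random circuit by its norm in tensor representations is standard for unitary designs \citep{BHH}. We also use an exponential conjugation in the style of \citet{CT}, the Fourier algebra of \citet{Eymard} with weights \citep{LS}, and the series method of \citet{Devroye}.

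\subsection*{Outline}
Section \ref{s:gauss} defines the property of the sketch that we need, states the main theorem, and derives its consequences. Section \ref{s:mixing} proves the mixing bound. Section \ref{s:lower} gives two lower bounds that explain the form of the construction. Section \ref{s:algs} rescales the rotation and completes the proof of the main theorem. Open problems are in Section \ref{s:conclusion}.

\section{$q$-Gaussian sketches}\label{s:gauss}

In this section we isolate a family of moments of the Gaussian matrix, and show that any sketch with these moments gives an unbiased estimator.

\textbf{Notation.} The matrix $G$ has independent $\mathcal N(0,1)$ entries and the same shape as $S$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the trace norm. A \emph{minor} of $S$ is $\det(S_{I,J})$ and a \emph{permanent} of $S$ is $\per(S_{I,J})$. Here $I,J$ are index sequences of any common length, repetitions are allowed, and empty sequences give $1$. Running times count exact real arithmetic operations. Samplers may also use comparisons, square roots, sines, and uniform, normal and chi random variables.

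\begin{definition}
A polynomial in the entries of $S$ has \emph{width} $q$ if it is a linear combination of products of $q$ minors and $q$ permanents. A random matrix $S$ with finite moments of all orders is \emph{$q$-Gaussian} if $\E[P(S)]=\E[P(G)]$ for every polynomial $P$ of width $q$.
\end{definition}

There is no bound on the degree of $P$. Our main theorem is the following.

\begin{theorem}\label{t:main}
For all $q\ge1$ and $1\le k\le n$ there is a $q$-Gaussian $k\times n$ matrix $S$, every realization of which can be applied to a vector in $O\big(n(q\log 2k)^{46}\big)$ operations. Given a good template, which depends only on $k$ and $q$, the sketch can be sampled in the same expected number of operations.
\end{theorem}

The proof is in Sections \ref{s:mixing} and \ref{s:algs}. It uses the following reformulation. For a matrix $M$, let $\Sym^iM$ and $\Ext^jM$ be the induced maps on symmetric and exterior powers, and put
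\[
\Fc(M)=\bigoplus_{i,j\ge0}\Sym^iM\otimes\Ext^jM .
\]
The summand $(i,j)$ has degree $i+j$, and we have $\Fc(MM')=\Fc(M)\Fc(M')$. Up to nonzero constants, the entries of $\Sym^iM$ and $\Ext^jM$ are the permanents and minors of $M$. So $S$ is $q$-Gaussian if and only if $\E[\Fc(S)^{\otimes q}]=\E[\Fc(G)^{\otimes q}]$ in each degree.

\subsection{Basic properties}

\begin{lemma}\label{l:basic}
Let $S$ be $q$-Gaussian.
\begin{enumerate}
\item[(a)] Every submatrix of $S$ is $q$-Gaussian.
\item[(b)] If $S'$ is an independent $q$-Gaussian matrix with the same number of rows, then $[S,S']$ is $q$-Gaussian.
\item[(c)] If $X$ and $Y$ are fixed and have at most $q$ columns each, then $SX$ is distributed as $GX$, and $S^\top Y$ is distributed as $G^\top Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. By Laplace expansion, a polynomial of width $q$ in $[S,S']$ has width $q$ in either block when the other is fixed. Replacing the blocks by Gaussian ones, one at a time, gives (b). A monomial of degree $i$ in the coordinates of $Sx$ is a linear combination of entries of $\Sym^iS$. Hence every monomial in the entries of $SX$ has width $q$. A Gaussian distribution is determined by its moments, and the same argument applies to $S^\top$. This gives (c).
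\end{proof}

The next theorem shows that a small $q$ also controls the action of $S$ on matrices of arbitrary rank.

\begin{theorem}\label{t:transfer}
Let $S$ be $2p$-Gaussian. For $j=1,\dots,p$, let $A_j$ be a symmetric $n\times n$ matrix, and let $z_j$ be either a fixed vector in $\R^k$ or $Su_j$ for a fixed $u_j\in\R^n$. If the Borel functions $f_1,\dots,f_p$ are all bounded or all nonnegative, then
\[
\E\Big[\prod_{j=1}^p z_j^\top f_j(SA_jS^\top)\,z_j\Big]
\]
does not change when $S$ is replaced by $G$. For bounded $f_j$, the same holds for any product of $p$ entries of the matrices $f_j(SA_jS^\top)$ and $S^\top f_j(SA_jS^\top)S$.
\end{theorem}
\begin{proof}
For a square matrix $M$, the series $\sum_i z^i\tr\Sym^iM$ and $\sum_j(-z)^j\tr\Ext^jM$ equal $\det(I-zM)^{-1}$ and $\det(I-zM)$. Taking a logarithmic derivative gives the classical identity
\[
\tr (M^t)=\sum_{j=1}^t(-1)^{j-1}j\,\tr\big(\Ext^jM\big)\,\tr\big(\Sym^{t-j}M\big).
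\]
Take $M=CSAS^\top$. By multiplicativity, $\tr\Ext^jM$ is a combination of products of two minors of $S$, and $\tr\Sym^{t-j}M$ is a combination of products of two permanents. The coefficients are polynomials in $A$ and $C$. So $\tr(M^t)$ has width $2$, and so do its derivatives in $A$ and $C$. At $C=I$, differentiate in $C$ along $vv^\top$ and in $A$ along $uu^\top$. This shows that
\[
v^\top(SAS^\top)^tv\qquad\text{and}\qquad u^\top S^\top(SAS^\top)^tSu
\]
have width $2$ for every $t\ge0$.

Let $\mu_j$ be the random positive measure on $\R$ defined by $\int f\,d\mu_j=z_j^\top f(SA_jS^\top)z_j$, and let $\mu_S=\E[\mu_1\otimes\dots\otimes\mu_p]$. Each moment of $\mu_S$ is the expectation of a polynomial of width $2p$, so $\mu_S$ and $\mu_G$ have the same moments. In the Gaussian case, the radius of the support and the mass of each $\mu_j$ are $O(1+\|G\|_F^2)$. Thus $\mu_G$ has a finite exponential moment and is determined by its moments. We conclude that $\mu_S=\mu_G$, which is the first claim. The second follows by polarization.
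\end{proof}

\subsection{Unbiased estimator for sketched regression}

\begin{theorem}\label{t:unbiased}
Let $S$ be $4$-Gaussian and let $X$ have rank $d\le k-2$. For every $y$, the estimator $\wh=(SX)^\dagger Sy$ satisfies
\[
\E[\wh]=w^*,\qquad \Var[\wh]=\frac{L(w^*)}{k-d-1}\,(X^\top X)^{-1},\qquad
\E[L(\wh)]=\Big(1+\frac d{k-d-1}\Big)L(w^*).
\]
\end{theorem}
\begin{proof}
For $G$ this is known. Indeed, $\wh-w^*=(GX)^\dagger G(y-Xw^*)$, and $G(y-Xw^*)\sim\mathcal N(0,L(w^*)I)$ is independent of $GX$. The mean and variance follow from the inverse Wishart formula $\E[(X^\top G^\top GX)^{-1}]=(X^\top X)^{-1}/(k-d-1)$.

For $S$, put $M=SXX^\top S^\top$. For $\beta>0$ let $f_\beta(t)=1/t$ if $t>\beta$ and $f_\beta(t)=0$ otherwise, and let $\wh_\beta=X^\top S^\top f_\beta(M)Sy$. By Theorem \ref{t:transfer}, the first two moments of $\wh_\beta$ have their Gaussian values. As $\beta\downarrow0$ we have $\wh_\beta\to\wh$, and
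\[
\|\wh_\beta\|^2=y^\top S^\top f_\beta(M)Sy\ \uparrow\ \|\wh\|^2 .
\]
By monotone convergence, $\E\|\wh\|^2$ has its Gaussian value, which is finite. Dominated convergence now gives the mean and variance. Finally, $L(\wh)=L(w^*)+\|X(\wh-w^*)\|^2$.
\end{proof}

\begin{corollary}\label{c:apps}
Let $S$ be a $2$-Gaussian $k\times n$ matrix and let $X\in\R^{n\times d}$.
\begin{enumerate}
\item[(a)] If $X$ has rank $d\le k$, then $SX$ has rank $d$ almost surely. If moreover $d\le k-2$, then $\E[(X^\top S^\top SX)^{-1}]=(X^\top X)^{-1}/(k-d-1)$.
\item[(b)] For $X$ of any rank, $P=(SX)^\dagger SX$ has its Gaussian expectation. If $X_s$ is a best rank $s$ approximation of $X$ and $2\le s\le k-2$, then
\[
\E\|X-XP\|_F^2\le\Big(1+\frac s{k-s-1}\Big)\|X-X_s\|_F^2 .
\]
\item[(c)] If $X^\top X=I$ and $d\le k$, then for $t>0$, with probability at least $1-2de^{-t^2/2}$, all singular values of $SX$ are within $\sqrt d+t$ of $\sqrt k$.
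\item[(d)] For every unit vector $x$ we have $\|Sx\|^2\sim\chi^2_k$. There are absolute constants $c,C$ such that if $0<\epsilon<1$ and $k\ge C\epsilon^{-2}s\log(en/s)$, then with probability at least $1-2e^{-c\epsilon^2k}$, all $s$-sparse unit vectors satisfy $\big|\frac1k\|Sx\|^2-1\big|\le\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $M=SXX^\top S^\top$. We apply Theorem \ref{t:transfer} with $p=1$ and nonnegative $f$. The rank of $SX$ is $\tr\mathbf 1_{(0,\infty)}(M)$. In (a) it is at most $d$ and has expectation $d$, so it equals $d$ almost surely. Then $(X^\top S^\top SX)^{-1}=X^\top S^\top(M^\dagger)^2SX$, which gives (a).

For (b), use $P=X^\top S^\top M^\dagger SX$ and $\|X-XP\|_F^2=\tr(X(I-P)X^\top)$. The Gaussian bound is in the proof of Theorem 10.5 of \citet{HMT}.

For (c), the number of singular values outside the interval has the form $\tr f(M)$. Its expectation is the Gaussian one, which is at most $d\cdot2e^{-t^2/2}$ \citep[Theorem II.13]{DS}. Now use Markov's inequality.

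The first claim of (d) is Lemma \ref{l:basic}(c). The second follows from (c), with $t=\epsilon\sqrt k/6$, and a union bound over the $\binom ns$ coordinate subspaces.
\end{proof}

\section{Mixing bound for a fast rotation}\label{s:mixing}

The sketch will be assembled from random rotations of $\R^N$, where $N\ge4$ is a power of two. In this section we construct a fast rotation $Q$ for which $\E[\Fc(Q)^{\otimes r}]$ is close to its value under the Haar measure on $SO(N)$.

\subsection{Thin representations}

Let $\Hc_m=(\C^N)^{\otimes m}$. A tensor in $\Hc_m$ is \emph{traceless} if setting any two of its indices equal and summing over their common value gives zero. Let $\Sch_\lambda$ be the irreducible representation of $GL_N$ with Young diagram $\lambda$. The irreducible unitary representations $(\rho_\lambda,V_\lambda)$ of $SO(N)$ are indexed by integer highest weights $\lambda_1\ge\dots\ge\lambda_{N/2-1}\ge|\lambda_{N/2}|$. When we use such a weight as a diagram, we replace its last entry by the absolute value. We write $|\lambda|$ for the number of boxes. We need four standard facts \citep[Lectures 6, 19 and 25]{FH}.
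\begin{enumerate}
\item[(R1)] The product of $\Sch_\mu$ with $\Sym^j\C^N$ (with $\Ext^j\C^N$) is the sum of the $\Sch_\lambda$ obtained by adding $j$ boxes to $\mu$, no two in one column (in one row). The restriction of $\Sch_\lambda$ to the general linear group of a coordinate subspace contains only diagrams $\mu\subseteq\lambda$.
\item[(R2)] $V_\lambda$ occurs among the traceless tensors in a copy of $\Sch_\lambda$ inside $\Hc_{|\lambda|}$.
\item[(R3)] Every highest weight in $V_\lambda\otimes W$ is $\lambda$ plus a weight of $W$. In particular, the constituents $V_\lambda$ of $\Hc_m$ have $|\lambda|\le m$.
\item[(R4)] The highest weights $\mu$ in the restriction of $V_\lambda$ to $SO(N-1)$ satisfy $\lambda_i\ge\mu_i\ge|\lambda_{i+1}|$.
\end{enumerate}
Call $\lambda$ \emph{$r$-thin} if row $r+1$ of its diagram has at most $r$ boxes.

\begin{lemma}\label{l:thin}
$V_\lambda$ occurs in $\Fc^{\otimes r}$ if and only if $\lambda$ is $r$-thin. In that case $\Sch_\lambda$ and $V_\lambda$ both occur in degree $|\lambda|$.
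\end{lemma}
\begin{proof}
An $r$-thin diagram can be built by adding its first $r$ columns one at a time, and then completing its first $r$ rows one at a time. So (R1) and (R2) give one direction.

For the other, the weights of $\Ext^j\C^N$ have entries in $\{0,\pm1\}$. By (R3), tensoring with it lengthens each row by at most one. Next, $\Sym^j\C^N$ embeds in the functions on the sphere $SO(N)/SO(N-1)$. If $V_{\lambda'}$ occurs in $V_\lambda\otimes\Sym^j\C^N$, then by Frobenius reciprocity $V_{\lambda'}$ and $V_\lambda$ share a constituent under $SO(N-1)$. By (R4), $|\lambda'_{i+1}|\le\lambda_i$ for all $i$. Thus tensoring with $\Fc$ takes $i$-thin representations to sums of $(i+1)$-thin ones. The claim follows by induction from the trivial representation.
\end{proof}

Fix $r\ge1$. The part of $\Fc^{\otimes r}$ of degree at most $m$ has dimension at most
\[
D_m=\binom{2rN+m}{m},
\]
the number of monomials of degree at most $m$ in $2rN$ variables. This sequence is increasing, and for $m,m'\ge1$,
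\begin{equation}\label{eq:D}
D_{m+m'}\le D_mD_{m'},\qquad D_m\ge N+m,\qquad \log D_m\le2r\min(m,N)\log(2rN+m).
\end{equation}

\subsection{The rotation}

For a sufficiently large absolute constant $C_0$, we set
\begin{equation}\label{eq:params}
\begin{gathered}
B=3072\,r,\qquad \Gamma=C_0B^2\log^4N,\qquad \gamma=\frac1{128\,rB\Gamma},\qquad \Delta=\Big\lceil\frac{2\log N}{\gamma^2}\Big\rceil,\\
K=8B\Delta,\qquad \kappa=\frac\gamma{32B},\qquad\theta=\frac\kappa{10K},\qquad \alpha=\frac{\gamma\kappa\theta^2}{\log N}.
\end{gathered}
\end{equation}
Then $K=O(r^9\log^9N)$ and $1/\alpha=O(r^{37}\log^{35}N)$. We assume that $N\ge1/\alpha$, since otherwise a dense rotation is fast enough. In particular, $N$ is at least $K$, $1/\gamma$ and $\kappa^{-2}$.

A \emph{template} consists of sign vectors $\xi_1,\dots,\xi_B\in\{\pm1\}^N$ and $8\Delta$ matchings on $[N]$, possibly partial or empty. To draw a \emph{random template}, choose the signs uniformly, draw $\Delta N$ independent uniform pairs from $[N]$, and split the pairs into matchings by greedy edge coloring. This succeeds whenever every index lies in at most $4\Delta$ pairs.

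Let $F_a=H\diag(\xi_a)$, where $H$ is the orthogonal Hadamard matrix. A \emph{layer} $\ell=(a,M)$ is an index $a\in[B]$ together with a matching $M$ of the template. There are $K$ layers. Each defines a random rotation
\[
Q_\ell=F_a^\top\exp\Big(\sum_{\{i<j\}\in M}\theta_{ij}\,(e_ie_j^\top-e_je_i^\top)\Big)F_a,
\]
where all angles are independent and uniform on $[-\theta,\theta]$. Applying $Q_\ell$ takes $O(N\log N)$ operations. A \emph{sweep} is the product $Q=Q_1\cdots Q_K$, in any fixed order of the layers.

\begin{theorem}\label{t:mixing}
Call a template \emph{good} if its sweep satisfies
\[
\big\|\E[\rho_\lambda(Q)]\big\|\le D_{|\lambda|}^{-\alpha}\qquad\text{for every $r$-thin }\lambda\ne0,
\]
where the expectation is over the angles. A random template is good with probability at least $1-N^{-8}$.
\end{theorem}

Averaging over the angles of a layer damps the tensors that have large frequencies in the planes of that layer. We first prove an uncertainty principle, which says that every thin traceless tensor has large frequencies in some layer. We then show that the other layers, whose angles are small, cannot undo the damping.

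\subsection{An uncertainty principle for tensors}

Call a diagram \emph{admissible} if it is $r$-thin and has at most $N/2$ rows. Subdiagrams of admissible diagrams are admissible. Let $U_m\subseteq\Hc_m$ be the sum of all copies of $\Sch_\lambda$ with $\lambda$ admissible, and let $W_m$ be the traceless tensors in $U_m$. The space $W_m$ is invariant under $O(N)$. By (R2), it contains every $r$-thin $V_\lambda$ with $|\lambda|=m$.

We view $\psi\in\Hc_m$ as a function on strings in $[N]^m$ and write $\langle O\rangle_\psi=\psi^*O\psi$. Let $A^{(p)}$ denote the matrix $A$ acting on the $p$th factor, and define
\[
E_{ij}=\sum_{p=1}^m(e_ie_j^\top)^{(p)},\qquad c_i=E_{ii},\qquad J_{ij}=\sqrt{-1}\,(E_{ij}-E_{ji}).
\]
The operator $c_i$ counts the occurrences of $i$ in a string. The operator $J_{ij}$ is Hermitian with integer eigenvalues, which are the frequencies in the plane $\{i,j\}$. Put
\[
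R=R_m=B\Gamma\max(1,m/N).
\]
An index $i$ is \emph{heavy} in a string if $c_i>R/B$, and \emph{light} otherwise. A string has at most $\min(m,N)/\Gamma$ heavy indices. Let $Y$ be the diagonal operator that counts the positions holding a heavy index.

We begin with an uncertainty principle for vectors. Let $P_T$ be the coordinate projection onto $T\subseteq[N]$.

\begin{lemma}\label{l:spread}
With probability at least $1-N^{-10}$ over the signs,
\begin{equation}\label{eq:spread}
\sum_{a=1}^BF_a^\top P_{T_a}F_a\preceq2I\qquad\text{whenever }|T_1|,\dots,|T_B|\le N/\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $s=\lfloor2N/\Gamma\rfloor$ and $\delta(\xi)=\max_{|T|\le s}\|P_TH\diag(\xi)H^\top P_T\|$. For uniform signs, the deviation inequality of \citet{RV} gives $\E[\delta]\le C\sqrt{s/N}\log^2N$; see also \citet[Lemma 12.36]{FR}. The function $\delta$ is the supremum of $|\sum_j\xi_j(H^\top x)_j^2|$ over $s$-sparse unit vectors $x$. Since $\|H^\top x\|_\infty\le\sqrt{s/N}$, it is convex and $\sqrt{s/N}$-Lipschitz. Hence $\Pr(\delta>\E[\delta]+u\sqrt{s/N})\le e^{-u^2/8}$ \citep[Theorem 6.10]{BLM}.

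For $a\ne b$, the matrix $F_aF_b^\top$ has the form $H\diag(\xi)H^\top$ with uniform $\xi$. If $C_0$ is large, a union bound over the $B^2\le N$ pairs gives, with the stated probability, $\|P_{T_a}F_aF_b^\top P_{T_b}\|\le1/B$ for all $a\ne b$ and all allowed sets. The sum in \eqref{eq:spread} has the same norm as the block matrix $[P_{T_a}F_aF_b^\top P_{T_b}]_{a,b}$, and that norm is at most $2$.
\end{proof}

\begin{lemma}\label{l:heavy}
Assume \eqref{eq:spread}. For every unit $\psi\in\Hc_m$ there is $a\in[B]$ such that $\psi^a=F_a^{\otimes m}\psi$ satisfies $\langle Y\rangle_{\psi^a}\le5m/B$.
\end{lemma}
\begin{proof}
Draw labels $a_1,\dots,a_m$ independently and uniformly from $[B]$. Then draw a string $(i_1,\dots,i_m)$ with probability $|((F_{a_1}\otimes\dots\otimes F_{a_m})\psi)(i_1,\dots,i_m)|^2$. Let $s=\lfloor\min(m,N)/\Gamma\rfloor$. For a tuple $T=(T_1,\dots,T_B)$ of sets of size at most $s$, let $Z_T=\#\{p:i_p\in T_{a_p}\}$. With $M=\frac1B\sum_aF_a^\top P_{T_a}F_a\preceq\frac2BI$, we have
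\[
\E\big[e^{Z_T}\big]=\big\langle(I+(e-1)M)^{\otimes m}\big\rangle_\psi\le e^{4m/B}.
\]
There are at most $(N+1)^{Bs}$ tuples, and $\Gamma\ge B^2\log(N+1)$. So
\[
\E\big[\max_TZ_T\big]\le\frac{4m}B+Bs\log(N+1)\le\frac{5m}B .
\]

On the other hand, $\max_TZ_T=\sum_aZ_a$, where $Z_a=\max_{|T_a|\le s}\#\{p:a_p=a,\ i_p\in T_a\}$. Given the labels, the marginal law of the positions labeled $a$ is not affected by orthogonal maps on the other factors. So $Z_a$ keeps its law if the string is instead drawn from $|\psi^a|^2$, independently of the labels. Taking $T_a$ to be the heavy indices of that string gives $\E[Z_a]\ge\langle Y\rangle_{\psi^a}/B$. Therefore $\sum_a\langle Y\rangle_{\psi^a}\le5m$.
\end{proof}

The next lemma is the main use of thinness and tracelessness.

\begin{lemma}\label{l:planes}
If $\psi\in W_m$ is a unit tensor with $\langle Y\rangle_\psi\le5m/B$, then
\[
\sum_{i<j}\big\langle\min(|J_{ij}|,R)\big\rangle_\psi\ge\gamma mN .
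\]
\end{lemma}
\begin{proof}
Let $x=e^{-1/R}$ and $\Omega=N+m/r$, so that $R\le rB\Gamma\Omega/N$. The operator $c_i+c_j$ commutes with $E_{ij}$ and $E_{ji}$, and $|J_{ij}|\preceq c_i+c_j$. Also $u^2e^{-u/R}\le R\min(u,R)$ for $u\ge0$. Therefore
\begin{equation}\label{eq:split}
R\sum_{i<j}\min(|J_{ij}|,R)\ \succeq\ \sum_{i<j}x^{c_i+c_j}J_{ij}^2
=\underbrace{\sum_{i\ne j}x^{c_i+c_j}E_{ij}E_{ji}}_{O_1}-\underbrace{\sum_{i\ne j}x^{c_i+c_j}E_{ij}^2}_{O_2}.
\end{equation}

\paragraph{Part 1: Lower bound on $O_1$}
Each term of $O_1$ is positive semidefinite and preserves the counts $(c_1,\dots,c_N)$. The component of $\psi$ with given counts lies in $U_m$. Fix such a component. Let $I$ be its set of light indices and let $z=\sum_{i\in I}c_i=m-Y$. We have $|I|\ge3N/4$, and $x^{c_i+c_j}\ge e^{-2/B}\ge\frac12$ for $i,j\in I$. On tensors with these counts,
\[
O_1\succeq\frac12\Big(\sum_{i,j\in I}E_{ij}E_{ji}-\sum_{i\in I}c_i^2\Big),
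\qquad\text{and}\qquad\sum_{i\in I}c_i^2\le\frac{mR}B\le\frac{m\Omega}{128}.
\]
The double sum is the Casimir operator of $GL(\C^I)$. On a constituent with diagram $\mu$ it acts by the scalar $\sum_t\mu_t(\mu_t+|I|+1-2t)$. By (R1), our component involves only admissible $\mu$, and these have $|\mu|=z$. As $\mu$ is nonincreasing with at most $N/2$ rows, $\sum_t\mu_t(2t-1)\le zN/2$. So the scalar is at least
\[
\sum_t\mu_t^2+\frac{zN}4\ \ge\ \frac z8\Big(N+\frac zr\Big).
\]
For $z\le rN$ this inequality follows from the term $zN/4$ alone. For $z>rN$, thinness puts at least $z/2$ boxes in the first $r$ rows, so $\sum_t\mu_t^2\ge z^2/(4r)$.

The last bound is convex and increasing in $z\ge0$, and the mean of $z$ under $|\psi|^2$ is at least $m/2$. By Jensen's inequality,
\[
\langle O_1\rangle_\psi\ge\frac12\Big(\frac1{32}-\frac1{128}\Big)m\Omega=\frac{3m\Omega}{256}.
\]

\paragraph{Part 2: Upper bound on $O_2$}
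For $i\ne j$ we have $E_{ij}^2=\sum_{p\ne p'}(e_ie_j^\top)^{(p)}(e_ie_j^\top)^{(p')}$. Fix an ordered pair $p\neq p'$ and the entries of the string at the other $m-2$ positions. Let $c_j'$ be the counts of those entries, and let $\psi_j$ be the value of $\psi$ when positions $p$ and $p'$ both hold $j$. The contribution of this choice to $\langle O_2\rangle_\psi$ is
\[
x^2\sum_{i\ne j}x^{c_i'+c_j'}\,\overline{\psi_i}\psi_j
\le\Big|\sum_jx^{c_j'}\psi_j\Big|^2
\overset{(a)}=\Big|\sum_j(1-x^{c_j'})\psi_j\Big|^2
\overset{(b)}\le2m\sum_j\frac{1-x^{c_j'}}{c_j'+1}|\psi_j|^2 .
\]
Here $(a)$ uses $\sum_j\psi_j=0$, and $(b)$ is Cauchy--Schwarz with $\sum_{j:c_j'\ge1}(c_j'+1)\le2m$. Now sum over all choices. A given string and index $j$ appear $c_j(c_j-1)$ times, each time with $c_j'=c_j-2$. Since $1-x^{c_j}\le1/B$ for light $j$,
\[
\langle O_2\rangle_\psi\le2m\Big\langle\sum_jc_j(1-x^{c_j})\Big\rangle_\psi\le2m\Big(\langle Y\rangle_\psi+\frac mB\Big)\le\frac{12m^2}B\le\frac{m\Omega}{256}.
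\]
By \eqref{eq:split}, the sum in the lemma is at least $m\Omega/(128R)\ge\gamma mN$.
\end{proof}

We now pass from all coordinate planes to the planes of the template. For a pair $e$, let $J_e^a=(F_a^\top)^{\otimes m}J_eF_a^{\otimes m}$. For a layer $\ell=(a,M)$, define
\[
\Phi_\ell=\sum_{e\in M}\min(|J_e^a|,R).
\]
The planes of a layer are orthogonal. So $\C^N$ has an orthonormal basis of common eigenvectors of their generators, in which each vector has frequency $\pm1$ in at most one plane and $0$ in the others. We call the $m$th tensor power of this basis the \emph{layer basis}. In it, $\Phi_\ell$ is diagonal, and changing one factor changes $\Phi_\ell$ by at most $2$.

\begin{lemma}\label{l:uncertainty}
With probability at least $1-N^{-8}$, a random template satisfies
\begin{equation}\label{eq:uncertainty}
\frac1K\sum_{\ell=1}^K\langle\Phi_\ell\rangle_\psi\ge\kappa m\qquad\text{for all $m\ge1$ and all unit }\psi\in W_m .
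\end{equation}
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_{\Delta N}$ be the sampled pairs. By the Chernoff bound, the edge coloring fails with probability at most $Ne^{-2\Delta/3}\le N^{-10}$.

\paragraph{Part 1: $m\le N^2$}
Fix an admissible $\lambda$ with $m$ boxes. On $\Sch_\lambda$, let $Z_e=\min(|J_e|,R)/R$, and let $\bar Z$ be its average over all pairs. Since $0\preceq Z_e\preceq I$, we have $\log\E[\exp(-Z_{e_t})]\preceq-\bar Z/2$. Lieb's inequality states that $\E\tr\exp(A+Z)\le\tr\exp(A+\log\E[\exp Z])$ for fixed Hermitian $A$ and random Hermitian $Z$ \citep[Corollary 3.3]{Tropp}. Applying it once for each pair gives
\[
\E\tr\exp\Big(\frac{\Delta N}2\bar Z-\sum_tZ_{e_t}\Big)\le\dim\Sch_\lambda .
\]
By Lemma \ref{l:thin}, these dimensions sum over $\lambda$ to at most $D_m$. By Markov's inequality, except with probability $\sum_{m\le N^2}D_m^{-11}\le N^{-9}$, the following holds on $U_m$ for all $m\le N^2$:
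\begin{equation}\label{eq:sparse}
\sum_t\min(|J_{e_t}|,R)\succeq\frac\Delta N\sum_{i<j}\min(|J_{ij}|,R)-12R\log D_m\cdot I .
\end{equation}
By \eqref{eq:D} and \eqref{eq:params}, $12R\log D_m\le72\,rB\Gamma m\log N\le\Delta\gamma m/2$.

Assume that the coloring succeeds and that \eqref{eq:spread} and \eqref{eq:sparse} hold. This has probability at least $1-N^{-8}$. Given a unit $\psi\in W_m$, choose $a$ by Lemma \ref{l:heavy}, and apply Lemma \ref{l:planes} and \eqref{eq:sparse} to $\psi^a\in W_m$. The layers with this $a$ contribute at least $\Delta\gamma m/2=2\kappa mK$ to $\sum_\ell\langle\Phi_\ell\rangle_\psi$. This proves \eqref{eq:uncertainty} for $m\le N^2$, with $2\kappa$ in place of $\kappa$.

\paragraph{Part 2: $m>N^2$}
Let $m_0=N^2$ and $\beta=m_0/m$, so that $R_{m_0}=\beta R_m$. For a set $P$ of $m_0$ positions, let $\Phi_\ell^P$ be the operator $\Phi_\ell$ of order $m_0$ acting on those positions. With the positions of $P$ listed first, $W_m\subseteq W_{m_0}\otimes\Hc_{m-m_0}$. Indeed, tracelessness is inherited, and by (R1) a non-admissible $\Sch_\mu$ tensored with $\Hc_{m-m_0}$ has no admissible constituent. So Part 1 gives $\frac1K\sum_\ell\langle\Phi_\ell^P\rangle_\psi\ge2\kappa m_0$ for every $P$.

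Now let $P$ be uniformly random, and fix a layer and an element of its layer basis. The frequency $j_e$ in a plane $e$ is a sum of $m$ terms in $\{0,\pm1\}$. Let $n_e$ be the number of nonzero terms, so $\sum_en_e\le m$. The partial sum $j_e^P$ over $P$ has mean $\beta j_e$ and variance at most $\beta n_e$. Hence
\[
\E_P\big[\min(|j_e^P|,R_{m_0})\big]\le\beta\min(|j_e|,R_m)+\sqrt{\beta n_e}.
\]
Summing over the at most $N$ planes gives $\E_P[\Phi_\ell^P]\preceq\beta\Phi_\ell+\sqrt{m_0N}\,I$. So the left side of \eqref{eq:uncertainty} is at least $m(2\kappa-N^{-1/2})\ge\kappa m$.
\end{proof}

\subsection{Proof of Theorem \ref{t:mixing}}

Assume \eqref{eq:uncertainty} and fix $m\ge1$. Let $T_\ell=\E[Q_\ell^{\otimes m}]$. These are contractions that preserve $W_m$, and it suffices to bound the norm of $T_1\cdots T_K$ on $W_m$. Put
\[
\tau=\frac{\theta^2\log(1+R)}{6R}\le\frac12 .
\]

\paragraph{Part 1: Each layer damps its own frequencies}
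For $\ell=(a,M)$ we have $T_\ell=\prod_{e\in M}\sinc(\theta J_e^a)$, where $\sinc u=(\sin u)/u$. We use the elementary bound $|\sinc u|\le(1+u^2/3)^{-1/2}$. For an integer $j$, Bernoulli's inequality and the concavity of the logarithm give
\[
|\sinc(\theta j)|\le(1+\theta^2|j|/3)^{-1/2}\le(1+|j|)^{-\theta^2/6}\le e^{-\tau\min(|j|,R)} .
\]
Therefore
\begin{equation}\label{eq:damp}
\|e^{\tau\Phi_\ell}T_\ell\|\le1 .
\end{equation}

\paragraph{Part 2: Other layers change these frequencies slowly}
Let $A$ be real and skew-symmetric with $\|A\|\le\theta$. In the layer basis of $\ell$, the operator $e^{\tau\Phi_\ell}A^{(p)}e^{-\tau\Phi_\ell}$ is block diagonal, with one block for each choice of the other $m-1$ factors. Each block has the form $ZAZ^{-1}$, where $Z$ is diagonal with entries in $[1,e^{2\tau}]$. Thus
\[
\|e^{\tau\Phi_\ell}A^{(p)}e^{-\tau\Phi_\ell}-A^{(p)}\|\le(e^{2\tau}-e^{-2\tau})\theta\le5\tau\theta .
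\]
It follows that $e^{\tau\Phi_\ell}(e^A)^{\otimes m}e^{-\tau\Phi_\ell}$ is the exponential of the skew-Hermitian operator $\sum_pA^{(p)}$ plus an operator of norm at most $5\tau\theta m$. Its norm is therefore at most $e^{5\tau\theta m}$. Every realization of every layer has the form $e^A$, so for all $\ell,\ell'$,
\begin{equation}\label{eq:slow}
\|e^{\tau\Phi_\ell}T_{\ell'}e^{-\tau\Phi_\ell}\|\le e^{5\tau\theta m}.
\end{equation}

\paragraph{Part 3: Combining the bounds}
Let $\phi\in W_m$ be a unit tensor and suppose that $\psi=T_1\cdots T_K\phi\ne0$. Apply \eqref{eq:uncertainty} to $\psi/\|\psi\|$. By Jensen's inequality, some layer $\ell$ has $\|e^{\tau\Phi_\ell}\psi\|\ge e^{\tau\kappa m}\|\psi\|$. On the other hand,
\[
e^{\tau\Phi_\ell}\psi=\Big(\prod_{\ell'<\ell}e^{\tau\Phi_\ell}T_{\ell'}e^{-\tau\Phi_\ell}\Big)\big(e^{\tau\Phi_\ell}T_\ell\big)\,T_{\ell+1}\cdots T_K\phi .
\]
By \eqref{eq:damp} and \eqref{eq:slow}, this has norm at most $e^{5\tau\theta mK}=e^{\tau\kappa m/2}$. So $\|\psi\|\le e^{-\tau\kappa m/2}$.

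Finally, $2rN+m\le NR$, so \eqref{eq:D} gives $\log D_m\le4r\min(m,N)\log N\log(1+R)$. Hence
\[
\frac{\tau\kappa m}2=\frac{\kappa\theta^2}{12B\Gamma}\min(m,N)\log(1+R)\ge\frac{\kappa\theta^2}{48\,rB\Gamma\log N}\log D_m\ge\alpha\log D_m ,
\]
which completes the proof. \qed

\section{Lower bounds}\label{s:lower}

Our sketch has continuous parameters and is a dense matrix. The following simple argument shows that neither feature can be dropped. It applies, for example, to subsampled randomized Hadamard transforms and to sparse sign matrices.

\begin{theorem}
Let $d\le k<n$, and suppose that $\E[(SX)^\dagger Sy]=X^\dagger y$ for all $X$ of rank $d$ and all $y$. Then the distribution of $S$ has no atom. If $s<d$ and $n>s\binom ks$, then almost surely some column of $S$ has more than $s$ nonzero entries.
\end{theorem}
\begin{proof}
Taking $y=Xw$ gives $\E[(SX)^\dagger SX]=I$. The matrix inside is an orthogonal projection, so $SX$ has rank $d$ almost surely. An atom $S_0$ would contradict this for any $X$ with a column in the kernel of $S_0$. Letting the columns of $X$ be coordinate vectors, we see that almost surely every $d$ columns of $S$ are independent. If all columns had at most $s$ nonzero entries, then $s+1\le d$ of them would be supported on a common set of $s$ rows, and would be dependent.
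\end{proof}

The cost in Theorem \ref{t:main} must also grow with $q$. In particular, a fast sketch cannot match all moments of $G$.

\begin{theorem}
If $S$ is a $q$-Gaussian $k\times n$ matrix, then almost surely every circuit of additions and multiplications by constants that computes $x\mapsto Sx$ has at least $n\min(q,k)$ multiplications.
\end{theorem}
\begin{proof}
By Lemma \ref{l:basic}(c), the first $\min(q,k)$ rows of $S$ have a joint density. For a circuit of a given shape with $g$ multiplications, these rows are a polynomial function of $g$ real constants. If $g<n\min(q,k)$, its image has Lebesgue measure zero. There are countably many shapes.
\end{proof}

\section{Algorithms}\label{s:algs}

We now turn the mixing bound into an exact identity, show how to sample the resulting rotation, and assemble the sketch. Set $r=2q$ in \eqref{eq:params}. In the first two subsections we assume $N\ge1/\alpha$ and fix a good template. Let $b\ge2$ be an absolute constant, to be chosen in the proof of Theorem \ref{t:sampler}. Let $\nu$ be the distribution of a product of
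\[
t=\lceil(b+14)/\alpha\rceil
\]
independent sweeps. We write $\int f$ for the Haar average of $f$ over $SO(N)$.

\subsection{Rescaling the distribution of the rotation}

\begin{theorem}\label{t:rescale}
There is a continuous real function $\varphi$ on $SO(N)$ with $|\varphi-1|\le N^{-10}$ such that
\[
\E_\nu[\varphi(Q)P(Q)]=\int P\qquad\text{for every polynomial $P$ of width $q$.}
\]
In particular, $\varphi\cdot\nu$ is a probability distribution with the same support as $\nu$.
\end{theorem}
\begin{proof}
For a function $f=\sum_\lambda\tr(C_\lambda\rho_\lambda(\cdot))$ and $s\ge0$, define
\[
\|f\|_{(s)}=\sum_\lambda D_{|\lambda|}^{\,s}\,\|C_\lambda\|_* .
\]
This norm dominates the supremum norm, and the functions for which it is finite form a Banach space. It is also submultiplicative. To see this, write the product of two terms as $\tr((C_\lambda\otimes C_\mu)(\rho_\lambda\otimes\rho_\mu))$ and decompose $\rho_\lambda\otimes\rho_\mu$ into irreducible blocks. The trace norms of the corresponding diagonal blocks of $C_\lambda\otimes C_\mu$ sum to at most $\|C_\lambda\|_*\|C_\mu\|_*$. By (R2) and (R3), each block has a diagram with at most $|\lambda|+|\mu|$ boxes, so \eqref{eq:D} applies to its weight.

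Let $\Ac_q$ be the functions with $\|f\|_{(0)}<\infty$ that involve only $q$-thin $\lambda$, and let $\Pi$ be the projection that deletes all other terms. By Lemma \ref{l:thin}, $\Ac_q$ contains the polynomials of width $q$, and $\Ac_q\cdot\Ac_q\subseteq\Ac_{2q}$. The map $\Pi$ is a contraction in each of the norms. It commutes with complex conjugation, because a representation and its dual have the same diagram.

Define
\[
h=\sum_{\lambda\ne0,\ \lambda\text{ is $2q$-thin}}\dim V_\lambda\cdot\tr\big(\E_\nu[\rho_\lambda]^*\rho_\lambda(\cdot)\big).
\]
The dimensions of the $2q$-thin $V_\lambda$ with $|\lambda|=m$ sum to at most $D_m$. Since the template is good,
\[
\|h\|_{(b)}\le\sum_{m\ge1}D_m^{\,b+2-\alpha t}\le\sum_{m\ge1}(N+m)^{-12}\le N^{-11}.
\]
The function $h$ is real, and Schur orthogonality gives
\begin{equation}\label{eq:h}
\E_\nu[f]=\int(1+h)f\qquad\text{for all }f\in\Ac_{2q}.
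\end{equation}

The map $f\mapsto1-\Pi(hf)$ is a contraction in $\|\cdot\|_{(b)}$ and preserves real functions. Its fixed point $\varphi\in\Ac_q$ is real and satisfies
\begin{equation}\label{eq:phi}
\Pi\big((1+h)\varphi\big)=1,\qquad\|\varphi-1\|_{(b)}\le\frac{\|h\|_{(b)}}{1-\|h\|_{(b)}}\le N^{-10}.
\end{equation}
If $f\in\Ac_q$, then $\varphi f\in\Ac_{2q}$. By \eqref{eq:h}, orthogonality and \eqref{eq:phi},
\[
\E_\nu[\varphi f]=\int(1+h)\varphi f=\int\Pi\big((1+h)\varphi\big)f=\int f .
\]
The case $f=1$ shows that $\varphi\cdot\nu$ has total mass one.
\end{proof}

\subsection{Sampling the rescaled rotation}

The function $\varphi$ is an infinite series, but a rejection sampler rarely needs more than its constant term. Let $\sigma_m(Q)$ be the part of $\Fc(Q)^{\otimes q}$ of degree at most $m$. Let $\varphi_m$ be the linear combination of the entries of $\sigma_m$ that solves the finite linear system
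\begin{equation}\label{eq:system}
\E_\nu[\varphi_m(Q)\,\sigma_m(Q)]=\int\sigma_m .
\end{equation}
We show below that this function exists and is unique. Note that $\varphi_0=1$.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1: Rescaled rotation}
\begin{enumerate}
\item Draw the angles of $Q\sim\nu$, and draw $u$ uniformly from $[0,2]$.
\item Find the first $m\ge0$ with $|u-\varphi_m(Q)|>D_{m+1}^{-b}$.
\item If $u<\varphi_m(Q)$, return $Q$. Otherwise go back to step 1.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{t:sampler}
For a suitable absolute constant $b$, Algorithm 1 returns $Q\sim\varphi\cdot\nu$ and uses $O(tKN)$ operations in expectation.
\end{theorem}
\begin{proof}
Let $\Pi_m$ be the projection onto the terms with $\lambda$ $q$-thin and $|\lambda|\le m$. By Lemma \ref{l:thin} and (R3), its range is the span of the entries of $\sigma_m$. By \eqref{eq:h}, the system \eqref{eq:system} is equivalent to $\varphi_m=1-\Pi_m(h\varphi_m)$, which has a unique solution by contraction. Since $\Pi_m\varphi=1-\Pi_m(h\varphi)$, we have
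\[
\varphi-\varphi_m=(\varphi-\Pi_m\varphi)-\Pi_m\big(h(\varphi-\varphi_m)\big).
\]
It follows that
\[
\|\varphi-\varphi_m\|_{(0)}\le2\|\varphi-\Pi_m\varphi\|_{(0)}\le2D_{m+1}^{-b}\|\varphi-1\|_{(b)}\le D_{m+1}^{-b}.
\]
So the algorithm accepts exactly when $u<\varphi(Q)$, apart from a null event. Each round accepts with probability $\frac12$, and the output has distribution $\varphi\cdot\nu$.

A round evaluates $\varphi_m$, for $m\ge1$, only if $|u-\varphi_{m-1}(Q)|\le D_m^{-b}$. This has probability at most $D_m^{-b}$. It remains to bound the cost of an evaluation. The matrix $\sigma_m(M)$ has size at most $D_m$, and it is computed from $M$ by expanding products of linear forms. The coefficients of \eqref{eq:system} are the entries of $\E_\nu[\sigma_m\otimes\sigma_m]$. This matrix is a product with one factor for each fixed transform and each plane rotation in the circuit. For a plane rotation, the entries of the factor are averages of trigonometric polynomials of degree at most $2m$, which have a closed form. The right side of \eqref{eq:system} is the orthogonal projection onto the common kernel of the $\binom N2$ generators of the plane rotations. Gaussian elimination then gives $\varphi_m$.

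Since $K$, $N$, $q$ and $m$ are all at most $D_m$, the evaluation takes $O(tD_m^{b_0})$ operations, where $b_0$ is an absolute constant that does not depend on $b$. Choose $b=b_0+2$. The expected cost of all evaluations in a round is then $O(t\sum_{m\ge1}D_m^{-2})=O(t)$. Drawing the angles costs $O(tKN)$.
\end{proof}

\subsection{From rotations to sketches}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $N$ be the least power of two with $N\ge\max(k,4)$. We first note that there is a random $Q\in SO(N)$ for which $\E[\Fc(Q)^{\otimes q}]$ equals its Haar average, and which can be applied in $O(N(q\log N)^{46})$ operations and sampled at the same expected cost. If $N\ge1/\alpha$, this follows from Theorems \ref{t:mixing}, \ref{t:rescale} and \ref{t:sampler}, because the circuit has $tK=O(q^{46}\log^{44}N)$ layers. If $N<1/\alpha$, we take a Haar rotation stored as a product of reflections \citep{Stewart}. It needs no template, and is sampled and applied in $O(N^2)=O(N/\alpha)$ operations.

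An $N\times N$ Gaussian matrix can be reduced, by orthogonal maps on both sides, to a bidiagonal matrix $Z_0$ with independent entries \citep{Silverstein}. The diagonal entries are $\chi_N,\dots,\chi_1$ and the off-diagonal entries are $\chi_{N-1},\dots,\chi_1$. By rotation invariance, the Gaussian matrix is distributed as $UZ_0V$ with $U,V$ Haar on $O(N)$ and all three factors independent. Let $Z$ be $Z_0$ with its first row and its first column multiplied by independent random signs. Then the Gaussian matrix is also distributed as $UZV$ with $U,V$ Haar on $SO(N)$.

Take independent copies $Q,Q'$ of the fast rotation, independent of $Z$. In each degree,
\[
\E\big[\Fc(Q'ZQ)^{\otimes q}\big]=\E\big[\Fc(Q')^{\otimes q}\big]\,\E\big[\Fc(Z)^{\otimes q}\big]\,\E\big[\Fc(Q)^{\otimes q}\big]=\E\big[\Fc(UZV)^{\otimes q}\big].
\]
So $Q'ZQ$ is $q$-Gaussian. Place $\lceil n/N\rceil$ independent copies side by side, and let $S$ consist of the first $k$ rows and first $n$ columns. By Lemma \ref{l:basic}, $S$ is $q$-Gaussian. Since $N\le4k\le4n$, the total cost is $O(n(q\log2k)^{46})$.
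\end{proof}

\section{Conclusions}\label{s:conclusion}

We constructed an oblivious sketch that is applied in nearly-linear time and gives an exactly unbiased least squares estimator with the Gaussian expected loss. The same sketch reproduces the Gaussian expectation of every spectral function of the sketched data.

Two problems remain open. The first is to reduce the cost, ideally to $O(qn\log k)$. Our proof uses very small angles so that the layers do not interfere with one another, and a practical construction would need an analysis that allows large ones. The second is to find an explicit good template, which would remove the one random choice that we cannot verify efficiently.

\end{document}
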